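# Learning without Recall from One Chosen Action when Types Are Diverse and Visible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian agents who each receive one private signal of bounded strength and observe the action of one earlier agent. With two states and two actions, such agents cannot learn if the observed agent is selected before the signal arrives. We let each agent select after seeing her signal, among neighbors whose types (priors or prices) are i.i.d. and visible to her. For any finite sets of states and actions, and any network whose neighborhood sizes tend to infinity, every equilibrium then learns in two cases. In the first, priors have full support and the signal distributions are distinct. In the second, prices range over a large enough box and the signal distributions are linearly independent. For two states and two actions on the complete network, with a symmetric, unimodal and log-Lipschitz density of prior log-odds, we determine the speed of learning. One chosen action is as good as the entire history of actions, up to constant factors in time and error. Finally, consider a directed graph with repeated signals, where each node hosts a set of priors closed under updating. There, observing single actions does as well as any memoryless protocol that polls one unrestricted message per round.

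## I. Introduction & Background

How much communication a group needs in order to pool its information is a basic question in distributed detection and in economics. Rahimian, Shahrampour and Jadbabaie [1] showed that one neighbor per round suffices, even for agents with no memory. Each agent adopts the belief of a random neighbor and updates it with her own signal. Her belief then collects the signals along a random walk that runs backward in time. This requires neighbors to disclose entire beliefs. Often only actions are visible, and then memoryless agents may fail to learn [2].

The difficulty with actions is well understood. When signals have bounded strength, identical agents who see all earlier actions can herd on a wrong one [3]–[5]. With two states and two actions, identical agents who see one predecessor each do not learn [6], and on a line even cooperative rules cannot help [7]. Sugano [8] and Chen [9] recently constructed deterministic networks on which identical agents do learn. Chen also proved that, on exogenous networks, this requires some agent to observe two predecessors who did not observe each other. Diverse private preferences restore learning when the whole history is seen [10], but they can harm it when observations are sparse [11]. Song [12] lets identical agents choose whom to observe after seeing their signals, and obtains learning when observation is free and signals are unbounded.

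In this paper we let the signals steer the backward walk of [1]. Suppose that an agent first updates her prior with her signal, and then finds a predecessor whose *prior* equals her own *posterior*. That predecessor has already solved the problem that she now faces, so his action is all she needs. He found his action in the same way. The question thus travels backward along the walk, absorbing one signal at each step, and only the answer travels forward.

Rational agents need not follow this recipe. With random types an exact match is usually unavailable, and when agents differ only in prices there may be no approximate match either. Nevertheless, assuming that agents see their neighbors' types, we prove the following.

1. Every equilibrium learns on every network whose neighborhood sizes tend to infinity, for any finite decision problem. This holds with diverse priors and distinct signal distributions, and with diverse prices and linearly independent signal distributions. Neither condition on the signals can be weakened (Theorem 1).
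2. With two states and two actions, one chosen action and the entire history require exactly the same diversity of priors, if learning is to survive every common shift of the prior log-odds (Theorem 2).
3. In that problem, on the complete network and with a regular density of priors, they also give the same speed, up to constant factors in time and error (Theorem 3). For uniformly distributed priors, agent $t$ errs with probability of order $1/t$.
4. In the setting of [1], if each node hosts a set of priors closed under updating, selfish observation of single actions is optimal among all memoryless one-poll protocols (Theorem 4).

Several ingredients come from earlier work. The timing is that of [12]. Calvert [13] and Suen [14] showed that coarse advice is best taken from a like-minded adviser. Lobel and Sadler [11] used imitation of similar types to restore the improvement principle, and our compactness argument follows the approach of Kartik, Lee, Liu and Rappoport [15] for identical agents. The operator $T$ below is the Bellman operator of a partially observed decision problem [16], and each arriving agent in effect performs one step of point-based value iteration [17].

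Section II presents the model. Section III establishes learning, Section IV determines its speed, and Section V returns to directed graphs with repeated signals. Section VI concludes.

## II. The Model

*Notation.* We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$, and $\Delta\Theta$ is the set of probability measures on $\Theta$. The letters $c$ and $C$ denote positive constants that depend only on the laws of signals and types, and may change from line to line. The symbol $\asymp$ means equality up to such constants.

*The Environment.* The set of states $\Theta$ and the set of actions $\mathcal A$ are finite. Probability and expectation in state $\theta$ are $\mathbb P_\theta$ and $\mathbb E_\theta$. Agents $t=1,2,\dots$ act once, in order. Agent $t$ has a fixed and commonly known neighborhood $\mathcal N(t)\subset[t-1]$ of size $\deg(t)$. The network is *complete* if $\mathcal N(t)=[t-1]$ for all $t$.

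*Types.* A type is an array $u\in\mathbb R^{\mathcal A\times\Theta}$. The entry $u(a,\theta)$ is the agent's prior probability of $\theta$ times her payoff from $a$ in state $\theta$. Differences in priors can therefore also be read as differences in stakes. Let $\|u\|=\sum_\theta\max_a|u(a,\theta)|$. The types $u_t$ are i.i.d. and independent of the state. Their law $F$ has support $\mathcal U$ and satisfies $\int\|u\|\,dF<\infty$.

**Definition 1 (Diversity).** Fix a payoff function $g:\mathcal A\times\Theta\to\mathbb R$.

- *Priors are diverse* if $\mathcal U$ consists of the arrays $\nu(\theta)g(a,\theta)$ with $\nu\in\Delta\Theta$.
- *Prices are diverse* if $\mathcal U$ consists of the arrays $\nu(\theta)(g(a,\theta)-p_a)$ with $p\in\mathcal I^{\mathcal A}$. Here $\nu$ is a fixed positive prior, and $\mathcal I$ is a closed, possibly unbounded, interval of length at least $\max g-\min g$.

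*Signals.* Given $\theta$, the signals $s_t$ are i.i.d. with law $\ell(\cdot\mid\theta)$ on a finite set, and are independent of the types. All $\ell(s\mid\theta)$ are positive, so signals have bounded strength. We write $u\ell_s$ for the array $u(a,\theta)\ell(s\mid\theta)$.

*Polls and Actions.* Agent $t$ sees her type, her neighbors' types and her signal. She then *polls* at most one neighbor, sees only that neighbor's action, and takes an action $a_t$. In an *equilibrium*, both choices maximize her expected payoff given her information and her predecessors' strategies. Private randomization is allowed, and equilibria exist by induction on $t$. Our benchmark is the *full-history model*, in which agent $t$ sees all earlier types and all earlier actions.

The regret of agent $t$ is
$$\rho_t=\sum_\theta\mathbb E_\theta\Big[\max_a u_t(a,\theta)-u_t(a_t,\theta)\Big].$$
The society *learns* if $\rho_t\to0$.

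*Value Functions.* A *profile* $\sigma$ specifies a distribution $\sigma(\cdot,\theta)$ on $\mathcal A$ for every state. Put
$$\langle u,\sigma\rangle_\theta=\sum_a u(a,\theta)\sigma(a,\theta),\qquad \langle u,\sigma\rangle=\sum_\theta\langle u,\sigma\rangle_\theta .$$
The payoffs with no information and with full information are
$$\underline V(u)=\max_a\sum_\theta u(a,\theta),\qquad \overline V(u)=\sum_\theta\max_a u(a,\theta).$$
A *value function* is a convex, positively homogeneous $V$ with $\underline V\le V\le\overline V$. Since $\overline V$ is the support function of the set of all profiles, we have $V(u)=\max_{\sigma\in\mathcal K}\langle u,\sigma\rangle$ for some compact convex set $\mathcal K$ of profiles. Value functions are thus $1$-Lipschitz, and they form a compact family under locally uniform convergence. Define
$$TV(u)=\sum_sV(u\ell_s).$$
Since $\sum_su\ell_s=u$ and $T\overline V=\overline V$, the function $TV$ is again a value function, and $TV\ge V$.

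## III. Polling after the Signal: Questions Carried along a Backward Walk

### A. An Improvement Principle

Fix an equilibrium. Let $V_t(u)$ be the best expected payoff of a person of type $u$ who stands in the position of agent $t$ but has no signal. The expectation includes the randomness of the earlier types. This is a value function. After signal $s$, an agent of type $u$ faces the problem of such a person of type $u\ell_s$. Hence agent $t$ of type $u$ earns $TV_t(u)$, and
$$\rho_t=I(TV_t),\qquad\text{where } I(V)=\int(\overline V-V)\,dF. \tag{1}$$

Suppose that $m=\deg(t)\ge1$, and fix $u\in\mathcal U$ and $\eta>0$. Let $\mathcal B$ be the ball of radius $\eta$ around $u$, and let $\pi=F(\mathcal B)>0$. The number $N$ of neighbors with types in $\mathcal B$ is binomial with parameters $m$ and $\pi$. A person without a signal can copy a uniformly chosen one of them, taking a fixed action if $N=0$. Her action $\hat a$ satisfies
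$$\sum_\theta\mathbb E_\theta\Big[\frac N{m\pi}\,u(\hat a,\theta)\Big]=\frac1m\sum_{j\in\mathcal N(t)}\sum_\theta\mathbb E_\theta\big[u(a_j,\theta)\mid u_j\in\mathcal B\big].$$
Agent $j$ of type $u'\in\mathcal B$ earns $TV_j(u')\ge TV_j(u)-\eta$, so her action is worth at least $TV_j(u)-2\eta$ to type $u$. Removing the factor $N/(m\pi)$ changes the left side by at most $\|u\|\,\mathbb E|N/(m\pi)-1|$. Therefore
$$V_t(u)\ge\frac1m\sum_{j\in\mathcal N(t)}TV_j(u)-2\eta-\|u\|\min\{2,(m\pi)^{-1/2}\}. \tag{2}$$

Now assume $\deg(t)\to\infty$, and let $\bar\rho=\limsup_t\rho_t$. Any fixed finite set of agents has vanishing weight in the average in (2). Integrating (2), using dominated convergence, and letting $\eta\to0$ gives $\limsup_tI(V_t)\le\bar\rho$.

Choose a subsequence along which $\rho_t\to\bar\rho$ and $V_t$ converges to a value function $V$. By (1), $I(TV)=\bar\rho\ge I(V)$. Since $TV\ge V$ and both are continuous, they agree on $\mathcal U$. The argument applies equally to the full-history model, where the same copying strategy is available. We have proved the following.

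**Lemma 1 (Limiting Values).** *Consider an equilibrium on a network with $\deg(t)\to\infty$, or an equilibrium of the full-history model. There is a value function $V$ with $TV=V$ on $\mathcal U$ and $\limsup_t\rho_t=I(V)$.*

To prove learning, it now suffices to show that $TV=V$ on $\mathcal U$ forces $V=\overline V$ on $\mathcal U$.

### B. Diverse Priors and Diverse Prices

Suppose first that priors are diverse and the distributions $\ell(\cdot\mid\theta)$ are distinct. For $u\in\mathcal U$, each $u\ell_s$ is a positive multiple of a member of $\mathcal U$. We can therefore iterate the identity $V=TV$ to obtain $V=T^kV\ge T^k\underline V$ on $\mathcal U$. The last function is the optimal payoff from $k$ independent signals. It tends to $\overline V$ by the law of large numbers, so $V=\overline V$ on $\mathcal U$.

Suppose next that prices are diverse and the vectors $\ell(\cdot\mid\theta)$ are linearly independent. Updating now generally leads outside $\mathcal U$, so we cannot iterate. Instead we show that the envelope formula, familiar from mechanism design, holds in each state separately.

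Write $V(u)=\max_{\sigma\in\mathcal K}\langle u,\sigma\rangle$. If $u\in\mathcal U$ and $\sigma$ is a maximizer for $u$, then
$$V(u)=\sum_s\langle u\ell_s,\sigma\rangle\le\sum_sV(u\ell_s)=V(u).$$
Hence $\sigma$ is also a maximizer for every $u\ell_s$.

Fix $u\in\mathcal U$ with prices $p$, a maximizer $\sigma^0$ for $u$, and an action $a$. Choose $p^-\le\min p$ and $p^+\ge\max p$ in $\mathcal I$ with $p^+-p^-\ge\max g-\min g$. Let $u+h$ be the type for which $a$ costs $p^-$ and every other action costs $p^+$. In each state, $a$ maximizes both $h(\cdot,\theta)$ and $(u+h)(\cdot,\theta)$.

For an integer $K$ and $0\le k\le K$, let $u^k=u+kh/K\in\mathcal U$. For $k\ge1$ let $\sigma^k$ be a maximizer for $u^k$. For $0\le k<K$ put
$$d^k_\theta=\langle u^k,\sigma^k-\sigma^{k+1}\rangle_\theta .$$
Because $\sigma^k$ is a maximizer for $u^k\ell_s$, we have $\sum_\theta\ell(s\mid\theta)d^k_\theta\ge0$ for every $s$. By linear independence,
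$$|d^k_\theta|\le C\sum_s\Big|\sum_{\theta'}\ell(s\mid\theta')d^k_{\theta'}\Big|=C\langle u^k,\sigma^k-\sigma^{k+1}\rangle\le\frac CK\langle h,\sigma^{k+1}-\sigma^k\rangle .$$
The last step uses the optimality of $\sigma^{k+1}$ for $u^{k+1}$. The right side telescopes, so
$$\sum_k|d^k_\theta|\le 2C\|h\|/K. \tag{3}$$
On the other hand,
$$\langle u^{k+1},\sigma^{k+1}\rangle_\theta-\langle u^k,\sigma^k\rangle_\theta=\frac{\langle h,\sigma^{k+1}\rangle_\theta}K-d^k_\theta\le\frac{h(a,\theta)}K+|d^k_\theta|. \tag{4}$$
At $u^K$ the action $a$ is optimal in every state, so $\underline V(u^K)=V(u^K)=\overline V(u^K)$. It follows that $\langle u^K,\sigma^K\rangle_\theta=u(a,\theta)+h(a,\theta)$ for every $\theta$. Summing (4) over $k$, applying (3) and letting $K\to\infty$ gives
$$\langle u,\sigma^0\rangle_\theta\ge u(a,\theta).$$
This holds for all $a$ and $\theta$ with the same $\sigma^0$. Therefore $V(u)=\overline V(u)$.

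Both conditions on the signals are needed. If two states induce the same signal law, then agents who are paid for naming the state cannot learn. Suppose instead that $\sum_\theta\xi_\theta\ell(\cdot\mid\theta)=0$ for some $\xi\ne0$, so that $\xi$ has entries of both signs. Take two actions, with $g(1,\theta)=\xi_\theta/\nu(\theta)$ and $g(0,\theta)=0$. After any signal the two actions have equal expected value before prices. It is then an equilibrium for everyone to take the cheaper action, with ties going to action $0$. No action is informative, and the regret is a positive constant.

Together with Lemma 1, these arguments prove our first main result.

**Theorem 1 (Learning from One Chosen Action).** *On any network with $\deg(t)\to\infty$, the society learns in every equilibrium if either*

*(a) priors are diverse and the distributions $\ell(\cdot\mid\theta)$, $\theta\in\Theta$, are distinct; or*

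*(b) prices are diverse and these distributions are linearly independent.*

*In each case, if the condition on the signals fails, then learning fails for some decision problem and some equilibrium, even in the full-history model.*

### C. The Exact Amount of Diversity for Two States

In the *matching problem*, $\Theta=\mathcal A=\{0,1\}$, $g(a,\theta)=\mathbf 1\{a=\theta\}$, and $\ell(\cdot\mid0)\ne\ell(\cdot\mid1)$. We identify a type with her prior log-odds $b\in\mathbb R$ in favor of state $1$, and $F$ with a law on $\mathbb R$. The regret is then the agent's error probability under her own prior, averaged over types. Let
$$\lambda_s=\frac{\ell(s\mid1)}{\ell(s\mid0)},\qquad M=\max_s|\log\lambda_s|,\qquad L=\log\frac{\lambda_{\max}}{\lambda_{\min}}.$$

A profile with error probabilities $\alpha$ in state $0$ and $\beta$ in state $1$ defines the *line* $z\mapsto\alpha+z\beta$ on $(0,\infty)$. A value function corresponds to the lower envelope $r$ of the lines of its profiles, and the least error probability at prior odds $z$ is $r(z)/(1+z)$. The function $r$ is concave, with $0\le r(z)\le\min\{1,z\}$. On such functions $T$ acts by
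$$Tr(z)=\sum_s\ell(s\mid0)\,r(z\lambda_s),\qquad\text{where }\sum_s\ell(s\mid0)\lambda_s=1 .$$

If $Tr(w)=r(w)$, then equality holds in Jensen's inequality, so $r$ is affine on $[w\lambda_{\min},w\lambda_{\max}]$. Suppose that $F$ charges every open interval of length $L$. As $\log w$ ranges over the support of $F$, the interiors of these intervals cover $(0,\infty)$. The envelope supplied by Lemma 1 is then affine. Since it lies between $0$ and $\min\{1,z\}$, it vanishes.

Conversely, suppose that some open interval of length $L$ has no mass. Translate $F$ so that this interval is $(-\log\lambda_{\max},-\log\lambda_{\min})$. Almost every type then has an action that is optimal after all signals. It is an equilibrium of either model for everyone to take that action, and nothing is learned. This yields the following characterization.

**Theorem 2 (Equal Diversity Requirements).** *In the matching problem the following are equivalent.*

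*(i) $F$ gives positive mass to every open interval of length $L$.*

*(ii) For every translate of $F$ and every network with $\deg(t)\to\infty$, every equilibrium with one poll learns.*

*(iii) For every translate of $F$, every equilibrium of the full-history model learns.*

## IV. The Speed of Learning: One Poll against the Entire History

In this section we consider the matching problem on the complete network, alongside the full-history model. We show that in both models the error lies between the errors of two lazy random walks on the log-odds axis.

**Definition 2 (Regular Priors).** The law $F$ is *regular* if it has a positive even density $f$ that is nonincreasing on $[0,\infty)$, and $\log f$ is $\kappa$-Lipschitz for some $\kappa$. For such $F$ let $\tau(x)=\int_0^xdy/f(y)$ for $x\ge0$, and let $\Lambda$ be the inverse of $\tau$.

### A. The Effect of One More Agent

This subsection does not use regularity. Condition on the types $b_1,b_2,\dots$. Let $r_t$ be the lower envelope of the lines available to an observer without a signal. She polls one of the first $t$ agents or, in the full-history model, sees all of them. The function $r_t$ depends only on $b_1,\dots,b_t$. It is concave with finitely many linear pieces, it satisfies $r_t\le r_{t-1}$, and $r_0(z)=\min\{1,z\}$.

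All lines have nonnegative coefficients, so
$$\min\{1,y\}\,r_t(z)\le r_t(yz)\le\max\{1,y\}\,r_t(z)\qquad(y,z>0). \tag{5}$$
Consequently
$$\rho_{t+1}=\int\frac{\mathbb E\,Tr_t(e^b)}{1+e^b}\,F(db)\asymp\mathbb E\,r_t(1). \tag{6}$$

Write $w=e^{b_t}$. We claim that in every equilibrium of either model,
$$r_t\ge Tr_{t-1},\qquad r_t(w)=Tr_{t-1}(w), \tag{7}$$
$$r_t(z)=r_{t-1}(z)\quad\text{whenever }|\log(z/w)|\ge2M. \tag{8}$$
In words, a new agent is useful only to observers whose odds are near her own.

Consider one poll first. Let $\phi_s$ be the line of the possibly randomized plan that agent $t$ follows after signal $s$. Then $\phi_s\ge r_{t-1}$, and optimality gives equality at $w\lambda_s$. The line of her action is
$$\phi(z)=\alpha+z\beta=\sum_s\ell(s\mid0)\,\phi_s(z\lambda_s).$$
Since $\phi(w)\le\min\{1,w\}$, we have $\alpha+\beta\le1$. The line obtained by reversing her action therefore lies above $r_0$. Thus $r_t=\min\{r_{t-1},\phi\}$, and (7) follows.

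Now let $z\ge we^{2M}$, and let $\phi_*$ have the smallest slope among the $\phi_s$. It touches $r_{t-1}$ at a point no larger than $we^M$, so $\phi_s\ge\phi_*$ on $[we^M,\infty)$ for every $s$. Every $z\lambda_s$ lies in this range. Hence $\phi(z)\ge\phi_*(z)\ge r_{t-1}(z)$. For $z\le we^{-2M}$, use the line of largest slope in the same way. This proves (8).

In the full-history model, $a_t$ is a randomized function of the earlier history and $s_t$, and an observer with odds $w$ can copy it. This gives (7). For (8), fix an earlier history with likelihood ratio $H$. If $|\log(wH)|>M$, then $a_t$ is determined by that history. Otherwise $|\log(zH)|\ge M$, and the observer has a decision that is optimal whatever $s_t$ is. In both cases $a_t$ is of no use to her.

### B. The Lower Bound on the Error

From now on $F$ is regular. Put $R_t(x)=\mathbb E\,r_t(e^x)/(1+e^x)$ and $q'(x)=F([x-2M,x+2M])\le Cf(x)$. Since $b_t$ is independent of $r_{t-1}$, (7) and (8) give
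$$\mathbb E\,r_t(e^x)\ge(1-q'(x))\,\mathbb E\,r_{t-1}(e^x)+q'(x)\,\mathbb E\,Tr_{t-1}(e^x).$$
After division by $1+e^x$ this reads $R_t\ge P'R_{t-1}$ for a Markov kernel $P'$. The kernel stays at $x$ with probability $1-q'(x)$. Otherwise it moves to $x+\log\lambda_s$ with probability $\ell(s\mid0)(1+e^x\lambda_s)/(1+e^x)$.

Let $X'$ be this chain, started at $0$. A move from $x$ changes $\tau(|X'|)$ by at most $Me^{\kappa M}/f(x)$, and occurs with probability at most $Cf(x)$. Hence $\mathbb E\,\tau(|X'_t|)\le Ct$.

The function $\Gamma(v)=e^{-\Lambda(v)}$ has derivative $-f(\Lambda(v))\Gamma(v)$, so it is decreasing and convex. Since $R_0(x)\ge e^{-|x|}/2$, Jensen's inequality gives
$$\mathbb E\,r_t(1)=2R_t(0)\ge\mathbb E\,\Gamma(\tau(|X'_t|))\ge e^{-\Lambda(Ct)}. \tag{9}$$

### C. The Upper Bound on the Error

By (7), a new agent improves the envelope at her own odds. We first turn this into an improvement of a local average.

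Choose $\delta>0$ with $\lambda_{\min}<e^{-6\delta}$ and $\lambda_{\max}>e^{6\delta}$. Define
$$\tilde r(z)=\frac1{4\delta}\int_{-2\delta}^{2\delta}r(ze^v)\,dv,\qquad Sr(z)=\frac{r(ze^{\delta})+e^{\delta}r(ze^{-\delta})}{1+e^{\delta}}.$$
The operator $S$ fixes affine functions and commutes with the averaging. It is the operator $T$ of a symmetric binary signal of strength $\delta$. We claim that for some constant $c_0\in(0,1]$,
$$\tilde r_{t-1}(z)-\tilde r_t(z)\ge c_0\,(\tilde r_{t-1}-S\tilde r_{t-1})(z)\ge0\qquad\text{if }|b_t-\log z|\le\delta. \tag{10}$$

The proof uses only concavity, piecewise linearity, $r_t\le r_{t-1}$ and (7). These are preserved by rescaling the argument, so we may take $z=1$. Write $r=r_{t-1}$ as an affine function minus $\sum_i\mu_i(y-y_i)^+$, with $\mu_i>0$. Let $\mathcal J=[e^{-3\delta},e^{3\delta}]$ and $\mu=\sum_{y_i\in\mathcal J}\mu_i$. Then
$$r(w)-Tr(w)=\sum_i\mu_i\Big[\sum_s\ell(s\mid0)(w\lambda_s-y_i)^+-(w-y_i)^+\Big].$$
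Each bracket is nonnegative. It is positive when $w,y_i\in\mathcal J$, because then $w\lambda_{\min}<y_i<w\lambda_{\max}$. By compactness it is at least a constant $\gamma>0$ on $\mathcal J^2$. Thus (7) gives $r_t(w)\le r(w)-\gamma\mu$.

Let $\psi\ge r_t$ be a line that touches $r_t$ at $w$. The slopes of $r-\psi$ on $\mathcal J$ lie in an interval of length $\mu$. So either all of them are at least $-\mu$, or all are negative. It follows that on one of the two sides of $w$ in $\mathcal J$,
$$r(y)-r_t(y)\ge r(y)-\psi(y)\ge\mu(\gamma-|y-w|).$$
Also $r-r_t\ge0$ everywhere and $|\log w|\le\delta$. Averaging gives $\tilde r(1)-\tilde r_t(1)\ge c\mu$.

On the other hand, for $|\log y|\le2\delta$ only kinks in $\mathcal J$ contribute to $(r-Sr)(y)$. Hence $0\le(\tilde r-S\tilde r)(1)\le C\mu$, and (10) is proved.

Next choose $c_1>0$ so that $q(x):=c_1f(x)\le c_0F([x-\delta,x+\delta])$ for all $x$. Put $\tilde R_t(x)=\mathbb E\,\tilde r_t(e^x)/(1+e^x)$. We take expectations in (10), using $\tilde r_t\le\tilde r_{t-1}$ for the other values of $b_t$, and obtain $\tilde R_t\le P\tilde R_{t-1}$. Here the kernel $P$ stays at $x$ with probability $1-q(x)$, and moves to $x\pm\delta$ with probabilities
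$$\tfrac12\,q(x)\big(1\pm\tanh(\delta/2)\tanh(x/2)\big).$$
Let $X$ be this chain on $\delta\mathbb Z$, started at $0$, and let $Y_k=|X_k|$. By (5), we have $r_t(1)\le C\tilde r_t(1)$ and $\tilde R_0(x)\le Ce^{-|x|}$. Therefore
$$\mathbb E\,r_t(1)\le C\,\mathbb E\,e^{-Y_t}. \tag{11}$$

It remains to estimate the walk. Fix $t$ and a small constant $\varepsilon\in(0,1)$, and set
$$v_k=\varepsilon^2(t-k)+\varepsilon\,\tau(Y_k),\qquad \zeta=\min\{k:v_k\le\tau(Y_k)\}.$$
Note that $\zeta\le t$. We show that $\Gamma(v_k)$ is a supermartingale up to time $\zeta$. The constants in this step do not depend on $\varepsilon$.

Condition on the path up to a time $k<\zeta$. Write $Y=Y_k$, $y=\Lambda(v_k)$ and $D=v_{k+1}-v_k$. Since $y>Y$, we have $f(y)\le f(Y)$. The drift of $Y$ is at least $q(Y)\,\delta\tanh^2(\delta/2)$, also at $Y=0$. As $\tau$ is convex with $\tau'=1/f$, the drift of $\tau(Y)$ is at least a positive constant. A move changes $\tau(Y)$ by at most $C/f(Y)$ and has probability $c_1f(Y)$. Since $f$ is bounded, we get
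$$\mathbb E D\ge c\varepsilon-\varepsilon^2,\qquad |D|\le\frac{C\varepsilon}{f(y)},\qquad \mathbb ED^2\le\frac{C\varepsilon^2}{f(y)}. \tag{12}$$

The function $v\mapsto1/f(\Lambda(v))$ is $\kappa$-Lipschitz. For small $\varepsilon$, the bound on $|D|$ therefore shows that $f(\Lambda)$ and $\Gamma$ stay within a factor of two of their values at $v_k$ between $v_k$ and $v_{k+1}$. Moreover, $\Gamma'$ is Lipschitz, and $|\Gamma''|\le(1+\kappa)f(\Lambda)^2\Gamma$ almost everywhere. Taylor's formula and (12) give
$$\mathbb E\,\Gamma(v_{k+1})\le\Gamma(v_k)\big[1-f(y)\,\mathbb ED+Cf(y)^2\,\mathbb ED^2\big]\le\Gamma(v_k)\big[1-f(y)(c\varepsilon-C\varepsilon^2)\big].$$
This is at most $\Gamma(v_k)$ once $\varepsilon$ is small enough.

Finally, $1/(1+e^{X_k})$ is a martingale, because $S$ fixes constants. Hence $1/(1+e^{Y_k})$, the smaller of this martingale and its complement, is a supermartingale. At time $\zeta$ we have $e^{-Y_\zeta}\le\Gamma(v_\zeta)$. Applying optional stopping twice,
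$$\mathbb E\,e^{-Y_t}\le2\,\mathbb E\frac1{1+e^{Y_t}}\le2\,\mathbb E\,e^{-Y_\zeta}\le2\,\mathbb E\,\Gamma(v_\zeta)\le2e^{-\Lambda(\varepsilon^2t)}. \tag{13}$$

We combine (6), (9), (11) and (13). Since $\Lambda$ is Lipschitz, shifting $t$ by one affects only the constants. This proves our second main result.

**Theorem 3 (One Poll Matches the Entire History).** *Consider the matching problem with regular priors. In every equilibrium with one poll on the complete network, and in every equilibrium of the full-history model,*
$$c\,e^{-\Lambda(Ct)}\le\rho_t\le C\,e^{-\Lambda(ct)}\qquad\text{for all }t\ge1 .$$
*In particular, there is an integer $K$, depending only on $f$ and $\ell$, such that any equilibria of the two models satisfy*
$$\rho^{\mathrm{poll}}_{Kt}\le K\rho^{\mathrm{history}}_t\qquad\text{for all }t\ge1.$$

**Example 1.** *Uniform and Polarized Priors in a Two-State World.*

If the prior probability of state $1$ is uniform on $(0,1)$, then $f(x)=1/(2+2\cosh x)$ and $\Lambda(t)=\log t+O(1)$. Hence $\rho_t\asymp1/t$. More generally, Beta$(k,k)$ priors give $\rho_t\asymp t^{-1/k}$, so a more polarized society learns faster. If $f(x)\propto(1+|x|)^{-k}$ with $k>1$, then $\log(1/\rho_t)\asymp t^{1/(k+1)}$ as $t\to\infty$.

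### D. The Roles of Diversity and Timing

We now drop regularity. Suppose that $b_t\le B$ almost surely. By (8), $r_t(z)=r_0(z)$ at $z=e^{B+2M}$ for all $t$. Then (5) and (6) keep the regret away from zero. The case of types bounded below is symmetric.

Suppose instead that polls are chosen before signals arrive, as in [1], on any network. We use the standard argument for two-state memories (cf. [7]). Given the types, let $\omega_t=\sum_a\min_\theta\mathbb P_\theta(a_t=a)$ be the overlap of the two laws of $a_t$. Overlap cannot decrease under processing, and it is concave under state-independent mixing.

The pair $(a_j,s_t)$ has overlap at least $e^{-M}\omega_j$. If $\omega_j\le1/(1+e^M)$, then each value of $a_j$ favors one state by a factor of at least $e^M$, and the pair has overlap exactly $\omega_j$. Making no poll corresponds to $\omega_j=1$. By induction, $\omega_t\ge e^{-M}/(1+e^M)$ for all $t$. An agent with prior $\nu$ errs with probability at least $\omega_t\min_\theta\nu(\theta)$. We conclude as follows.

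**Proposition 1 (Both Ingredients Are Needed).** *In the matching problem, $\inf_t\rho_t>0$ in each of the following cases.*

*(a) The network is complete, agents play an equilibrium, and the support of $F$ is bounded above or below.*

*(b) Polls are chosen before signals are seen, with any network, any $F$ and any strategies.*

## V. Repeated Signals on Directed Graphs: Actions in Place of Beliefs

We return to the setting of [1]. A directed graph on $[n]$ has nonempty in-neighborhoods $\mathcal N(i)$, and self-loops are allowed. At each time $t\ge0$, node $i$ receives a finite-valued signal with positive likelihoods $\ell_i(\cdot\mid\theta)$. Given the state, signals are independent over time, but they may be correlated across nodes.

Let $\mathcal Q\subset\Delta\Theta$ be a countable set of priors that is closed under Bayesian updating with every $\ell_i$. Each node hosts one agent for each prior in $\mathcal Q$. All agents have the payoff function $g$ and see the signal of their node. At time $0$ they act on that signal alone. At each later time, an agent sees the new signal, polls one agent at a neighboring node for his previous action, and acts. She remembers nothing and maximizes her current expected payoff.

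For comparison, a *one-poll protocol* replaces actions by arbitrary messages. Each message may depend on the current signal, on fresh private randomness, and on the previous message of one agent at a neighboring node, chosen after the signal. Decisions are functions of the messages. The rule of [1] is such a protocol, with beliefs as messages.

Define
$$W_{i,0}(u)=\sum_s\underline V(u\ell_{i,s}),\qquad W_{i,t}(u)=\sum_s\max_{j\in\mathcal N(i)}W_{j,t-1}(u\ell_{i,s}).$$

We first claim that no decision based on one message formed at node $i$ and time $t$ is worth more than $W_{i,t}(u)$ to any type $u$. This is clear at $t=0$. For $t\ge1$, fix the signal $s$ and the private randomness. The decision is then a function of one earlier message from some $j\in\mathcal N(i)$, and that message is independent of $s$ given the state. By induction its contribution is at most $W_{j,t-1}(u\ell_{i,s})$. Summing over $s$ proves the claim.

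Conversely, suppose that all agents attain $W$ at time $t-1$. After signal $s$, an agent of type $u$ can go to the maximizing node $j$ and copy the agent whose type is proportional to $u\ell_{i,s}$. By homogeneity this earns $W_{i,t}(u)$. So she attains the upper bound in every equilibrium.

Finally, $W_{i,t}(u)$ is at least the optimal payoff from the signals along any fixed backward walk of length $t$ from $i$. In a strongly connected graph we may repeat a closed walk that visits every node. If each pair of states is distinguished by some node, Chernoff's bound makes the error of the maximum likelihood estimate along this walk exponentially small. We have proved the following.

**Theorem 4 (Actions Are as Good as Beliefs).** *Suppose that every node hosts the set of priors $\mathcal Q$, closed under updating. In every equilibrium, the agent of type $u$ at node $i$ earns exactly $W_{i,t}(u)$ at time $t$. No one-poll protocol gives her more, including the rule of [1] with any transition matrix supported on the graph. If the graph is strongly connected and each pair of states is distinguished by some node, her regret decays exponentially in $t$.*

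**Example 2.** *A Ladder of Priors with Binary Signals.*

Take the matching problem on one node with a self-loop. Let the signals be $s_t\in\{-1,1\}$, with log-likelihood ratios $Ms_t$. Agent $k\in\mathbb Z$ has prior log-odds $(k+\frac12)M$, and at time $t\ge1$ she copies agent $k+s_t$. Following the polls backward shows that she takes action $1$ exactly when $k+\frac12+s_0+\dots+s_t>0$. This is her optimal decision given every signal so far, although no agent stores a belief or transmits more than one bit.

## VI. Concluding Remarks

We studied Bayesian agents who choose, after seeing a private signal, the one action that they will observe. When types are visible and diverse and neighborhoods grow, this suffices for learning in any finite decision problem, under conditions on the signals that cannot be weakened. In the matching problem with regular priors on the complete network, it gives the same speed as the entire history, up to constant factors in time and error. We have not determined the speed for more than two states or on sparser networks. It also remains open how much noise in the observed types the mechanism can tolerate.
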